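# Quantum Energy Conserving Descent Survives Over-Guessing: Sharp Hitting Times in One Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Energy Conserving Descent (ECD) requires a guess for the minimum value of the objective. Sun, Wang, Hayden and Blanchet bounded the hitting time of its quantum version (qECD) on one-dimensional double wells when the guess is too low. They conjectured that their bound is tight and left open guesses that are too high.

We determine the hitting time up to constant factors in both regimes. We assume smooth nondegenerate wells, a small nonzero guessing error, and a guess not much closer to the local minimum value than to the global one. The initial packet is compactly supported, and both packet and detection window are narrower than the wells.

If the guess is too high, classical ECD never arrives, and the quantum Hamiltonian has many self-adjoint realizations. We show that the standard finite-difference scheme selects one through the position of its grid, and that qECD arrives for typical positions. On the quartic double well, with barrier $\beta$, frequency $\omega$ and guessing error $V_0$, packets of the natural width take time $\Theta(\omega^{-2}\log^2(\beta/|V_0|))$ for either sign of $V_0$. We also prove the conjectured lower bound, with an absolute constant, for every positive $C^1$ potential once the Gaussian tails are cut off.

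## 1 Introduction

**Table 1.** Hitting times from $-a$ to $a$ for $V=\omega^2(x^2-a^2)^2/8a^2+V_0$. Here $\beta=a^2\omega^2/8$ and $|V_0|/\beta$ is small. The packet and window have width $\sigma\le\delta\ell$, where $\ell=\sqrt{|V_0|}/\omega$ and $\delta$ is a small constant. The upper bound in the last entry requires regular grid offsets (Section 2.3).

| | Classical ECD | qECD, from [1] | qECD, this paper |
|---|---|---|---|
| Under-guess, $V_0>0$ | $\asymp(\lambda_ca^2+\sqrt E/\omega)\log\frac{\beta}{V_0}$, from [1] | $\lesssim\omega^{-2}\log^2\frac{\beta}{V_0}$ as $\sigma\to0$ | $\asymp\omega^{-2}\log^2\frac{\beta}{V_0}$ |
| Over-guess, $V_0<0$ | $\infty$ | not treated | $\asymp(\ell/\sigma)^2\,\omega^{-2}\log^2\frac{\beta}{\lvert V_0\rvert}$ |

### 1.1 Background

ECD [2, 3] minimizes $F$ by choosing a guess $F_0$ for $\min F$ and moving a particle whose inverse mass is proportional to $V=F-F_0$. Sun, Wang, Hayden and Blanchet [1] introduced a stochastic version (sECD) and a quantum version with Hamiltonian $H=-\partial_xV\partial_x$. When $V>0$, both cross a barrier exponentially faster than their baselines, stochastic gradient descent and the quantum tunneling walk [4].

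Two questions about the quantum result remain in [1]. The first is whether its upper bound has a matching lower bound. The second is what happens when $V$ changes sign. Classically a sign change is fatal, because the particle stops where $F=F_0$.

Operators with a sign-changing leading coefficient have been studied in other settings. Colin de Verdière and Le Bihan [5] and Taira [6] showed that a simple zero destroys essential self-adjointness. Littlejohn and Zettl [7] classified the realizations of the Legendre operator on the line, including those that couple the two sides of a zero. In plasma physics an absorbing realization is used instead [8]. The dependence of continuum boundary conditions on a lattice regularization appears in [9, 10]. These works do not estimate hitting times.

Our variables at a zero follow the quasi-derivative method of [11]. The passage from time averages to resolvents goes back to Kato [12], and it is combined with transfer matrices in [13].

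### 1.2 Main Results and Organization

Section 2 gives the definitions and assumptions. We then prove three results.

- **Continuum limits (Theorem 3.1).** When $V$ has simple zeros, the simulation scheme of [1] has a family of continuum limits. A zero $\zeta$ at fractional grid offset $\theta\in(0,1)$ acts as a contact of finite resistance $\pi\cot(\pi\theta)/V'(\zeta)$.

- **A sharp law for both regimes (Theorem 4.1).** Let $V_0$ and $V_1$ be the values of $V$ at the global and local minimum, and let $\ell_i=|V_i|^{1/2}$ in normalized units. Under the assumptions of Section 2.3 and for regular offsets, a packet of width $\sigma$ reaches a window of width $\varepsilon$ in time
$$T\asymp \frac{\ell_0}{\varepsilon}\Big(\frac{\sigma}{\ell_1}\Big)^{\operatorname{sgn}V_0}\log^2\frac1{|V_0|}.$$
The lower bound holds for all offsets.

- **The conjectured lower bound (Theorem 4.3).** For every positive $C^1$ potential, the semiclassical bound in [1, Theorem 4.1] cannot be improved beyond an absolute constant. The Gaussian must be truncated, as Section 2.2 explains.

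The advantage of qECD over sECD in [1] depends on a choice of time units for the two dynamics. Under over-guessing, one hitting time is polylogarithmic and the other is infinite, in any units. This separates the two dynamics at the same guess. It is not a query-complexity separation.

Section 5 derives Table 1, and Section 6 lists open problems. The supporting proofs are in the appendices.

## 2 Preliminaries

### 2.1 Classical ECD

The classical position $\Theta_t$ is continuous, and the energy $V(\Theta_t)\Pi_t^2\ne0$ is conserved. The noise in sECD reverses the momentum $\Pi_t$ at a rate set by $\lambda_c$. Hence $\Theta_t$ never enters another component of $\{V\neq0\}$. If a zero of $V$ separates the start from the target, the hitting time is infinite for every energy and every energy-preserving noise.

### 2.2 Quantum ECD (qECD)

We absorb $\hbar$ and the rate $\lambda_q$ of [1] into the unit of time. For a unit vector $\psi_0$ and a window $W$, put $p(t)=\|e^{-itH}\psi_0\|^2_{L^2(W)}$. Each trial measures position at a uniformly random time in $[0,\tau]$. The hitting time of [1, Definition 2.5] is
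$$T=\inf_{\tau>0}\frac{\tau^2}{\int_0^\tau p(t)\,dt}.\tag{2.1}$$
An untruncated Gaussian has $p(0)>0$, so letting $\tau\to0$ gives $T=0$. We therefore always take $\psi_0$ smooth and compactly supported to the left of $W$.

We work on $(-R,R)$ with $2\le R\le\infty$, with Dirichlet conditions if $R<\infty$. The potential is either positive and $C^1$, or $C^2$ with a finite set $Z\subset(-R,R)$ of zeros, all simple.

**Definition 2.1.** Given *offsets* $\theta\in(0,1)^Z$, let $P$ be a real function with $P'=1/V$ off $Z$ and
$$\lim_{s\downarrow0}\,[P(\zeta+s)-P(\zeta-s)]=\frac{\pi\cot\pi\theta_\zeta}{V'(\zeta)}\qquad(\zeta\in Z).\tag{2.2}$$
Put $j=V\psi'$ and $\phi=\psi-Pj$. The operator $H=H_\theta$ acts by $H\psi=-j'$. Its domain consists of the $\psi\in L^2$ that satisfy the boundary conditions and for which $j$ and $\phi$ extend to locally absolutely continuous functions with $j'\in L^2$.

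For $V>0$ this is the Hamiltonian of [1]. Throughout, $z=E+i\eta$ with $\eta>0$. A *solution* is a function with $-j'=z\psi$ and with $j,\phi$ continuous across $Z$.

**Lemma 2.2.** *The operator $H_\theta$ is self-adjoint, and its resolvent is compact if $R<\infty$. Every solution satisfies the flux identity*
$$(\operatorname{Im}\psi\bar j)'=\eta|\psi|^2,\tag{2.3}$$
*with no jumps at $Z$. Let $\psi_\pm$ be nonzero solutions that vanish at $\pm R$, or are square integrable there if $R=\infty$. Then $D=j_-\psi_+-\psi_-j_+$ is a nonzero constant. To the right of $\operatorname{supp}\psi_0$,*
$$\Psi_z:=(H-z)^{-1}\psi_0=\frac{\psi_+}{D}\int\psi_-\psi_0 .\tag{2.4}$$

### 2.3 Assumptions and Notations

Place the global minimum at $a_0=1$ and the local minimum at $a_1=-1$. Write
$$V_i=V(a_i),\qquad \ell_i=|V_i|^{1/2},\qquad N=\log(1/\ell_0).$$
Fix $K\ge16$, $r\in(0,1/2]$, and a nonnegative profile $g\in C_c^\infty(-1,1)$ with $\|g\|_2=1$. Let $\delta>0$ be sufficiently small in terms of $K,r,g$. We assume:

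- **(A1) Shape.** $V$ is $C^3$, and $V$ and its first three derivatives are bounded by $K$ on $[-2,2]$. We have $V'(a_i)=0$, and $V''\ge1/K$ on $|x-a_i|\le r$. On the rest of $[-2,2]$ we have $V\ge1/K$, and outside it $V>0$.
- **(A2) Guess.** $V_0\le V_1$ and $0<|V_0|\le\min(\delta,K|V_1|)$.
- **(A3) Widths.** $\psi_0(x)=\sigma^{-1/2}g((x+1)/\sigma)$ and $W=[1-\varepsilon,1+\varepsilon]$, with $0<\sigma\le\delta\ell_1$ and $0<\varepsilon\le\delta\ell_0$.

The guess may thus lie below both minimum values, between them, or above both. Offsets are *regular* if they all lie in $[1/K,1-1/K]$. This condition is vacuous when $V_0>0$.

Constants in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on $K,r,g$ unless stated otherwise. We write $\langle z\rangle=1+|z|$.

## 3 Analyzing the Discretized Dynamics

Let $R<\infty$ and take nodes $x_n=(n+\alpha)h$, with mesh $h$ and shift $\alpha\in[0,1)$. The scheme of [1, Appendix G] is
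$$(H_h\psi)_n=\frac{V(x_n-\frac h2)(\psi_n-\psi_{n-1})-V(x_n+\frac h2)(\psi_{n+1}-\psi_n)}{h^2},\tag{3.1}$$
with $\psi_n=0$ for $x_n\notin(-R,R)$. This matrix is Hermitian whatever the sign of $V$.

We identify lattice vectors with step functions. Let $\psi_{0,h}$ be the normalized samples of $\psi_0$, and define $T_h$ by (2.1). The *grid offset* at $\zeta\in Z$ is the number $\theta_\zeta\in[0,1)$ for which the edge midpoints are $\zeta+(\mathbb Z+\theta_\zeta)h$.

**Theorem 3.1 (Continuum Limits).** *Fix $V,\psi_0,W$ as in Section 2.2, with $R<\infty$. Suppose $h\to0$ and the grid offsets converge to $\theta\in(0,1)^Z$. Then*
$$e^{-itH_h}\psi_{0,h}\to e^{-itH_\theta}\psi_0$$
*in $L^2$, locally uniformly in $t$. Moreover $T_h\to T$, and $T<\infty$.*

Different offsets give different domains, so there is no single limiting operator. Offset $0$ must be excluded, because an edge weight then vanishes and the lattice is disconnected.

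## 4 Analyzing Quantum ECD

### 4.1 Setup and Main Result

Define
$$T_*=N^2\,\frac{\ell_0}{\varepsilon}\cdot\begin{cases}\sigma/\ell_1,&V_0>0,\\ \ell_1/\sigma,&V_0<0.\end{cases}$$

**Theorem 4.1 (Quantum Hitting Time).** *Assume (A1)–(A3). For all offsets, $T\gtrsim T_*$. For regular offsets, $T\asymp T_*$.*

**Corollary 4.2.** *Assume (A1)–(A3) and $R<\infty$. There is $h_0>0$, depending on the instance, such that $T_h\asymp T_*$ on every grid with $h\le h_0$ and regular offsets. If each trial instead uses an independent uniform shift $\alpha$, the hitting time is $O(T_*)$ for every $h\le h_0$.*

The reversed role of $\sigma$ has a simple interpretation. When $V>0$, a narrower packet has more energy and travels faster. When $V_0<0$, large positive energies decay inside the target well, and large negative energies decay in the barrier. Only energies of order one get through, and their weight in the packet is of order $\sigma/\ell_1$. The effect therefore disappears in the semiclassical limit $\sigma\to0$.

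The next result does not use (A1)–(A3).

**Theorem 4.3 (Semiclassical Lower Bound).** *Let $V$ be any positive $C^1$ function on $\mathbb R$, let $a>0$, and put $I=\int_{-a}^aV^{-1/2}$. Let $W=[a-\sigma,a+\sigma]$, and let $\psi_0$ be proportional to*
$$e^{-(x+a)^2/4\sigma^2}\,\chi\big((x+a)/\sqrt\sigma\big),$$
*where $\chi\in C_c^\infty$ equals $1$ near $0$. There is an absolute constant $c>0$ such that*
$$\liminf_{\sigma\to0}T\ge c\,I^2\sqrt{V(a)/V(-a)}.$$

This matches the upper bound of [1, Theorem 4.1], as conjectured in [1, Section 4.4].

### 4.2 Energy-domain Analysis

A lower bound on $T$ must control all evolution times, including those with many reflections. We handle them together through
$$S(\eta)=2\pi\eta^2\int_0^\infty e^{-2\eta t}p(t)\,dt.$$
Let $M_z$ be the integral of $|\Psi_z|^2$ outside $\operatorname{supp}\psi_0$.

**Lemma 4.4.** *We have $1/T\asymp\sup_{\eta>0}S(\eta)$ with absolute constants, and*
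$$S(\eta)=\eta^2\int_{\mathbb R}\|\Psi_z\|_{L^2(W)}^2\,dE.$$
*For every $\eta>0$,*
$$\eta\int M_z\,dE\le\pi,\qquad\eta\int|z|^{1/2}M_z\,dE\le2\pi\|H\psi_0\|^{1/2},\tag{4.1}$$
$$\eta\int\langle z\rangle^{-2}M_z\,dE\le4\pi\|(H-i)^{-1}\psi_0\|^2.\tag{4.2}$$

The next three statements assume (A1)–(A3).

**Lemma 4.5.** *For all offsets, $\|H\psi_0\|\lesssim(\ell_1/\sigma)^2$ and $\|(H-i)^{-1}\psi_0\|^2\lesssim\sigma/\ell_1$.*

The main estimate limits how much of any solution can lie in the window.

**Proposition 4.6.** *For all offsets, all $z$, and every solution $\psi$ on $[0,2]$,*
$$\ell_0\sup_W|\psi|^2\lesssim\frac{\|\psi\|^2_{L^2[0,2]}}{\eta N^2}\cdot\begin{cases}\langle z\rangle^{1/2},&V_0>0,\\ \langle z\rangle^{-2},&V_0<0.\end{cases}$$

Conversely, a band of energies is transmitted.

**Proposition 4.7.** *Let the offsets be regular. Put $k=\sqrt K$ if $V_0<0$, and $k=c_1\ell_1/\sigma$ if $V_0>0$, where $c_1>0$ is a suitable constant. Put $\eta=k/N$. For at least half of the energies $E\in[k^2,2k^2]$,*
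$$\|\Psi_z\|^2_{L^2(W)}\gtrsim\frac{\sigma\varepsilon}{k^2\ell_0\ell_1}.$$

### 4.3 Hitting Time

*Proof of Theorem 4.1.* The function $\Psi_z$ is a solution on $[0,2]$. Insert Proposition 4.6 into the energy formula for $S$. If $V_0>0$, then (4.1) and Lemma 4.5 give
$$S(\eta)\lesssim\frac{\varepsilon}{\ell_0N^2}\cdot\frac{\ell_1}{\sigma}.$$
If $V_0<0$, then (4.2) and Lemma 4.5 give
$$S(\eta)\lesssim\frac{\varepsilon}{\ell_0N^2}\cdot\frac{\sigma}{\ell_1}.$$
Both bounds hold for every $\eta$, so $T\gtrsim T_*$. For regular offsets, Proposition 4.7 gives
$$S(k/N)\gtrsim\frac{k^2\sigma\varepsilon}{N^2\ell_0\ell_1}\asymp\frac1{T_*},\tag{4.3}$$
so $T\lesssim T_*$. ∎

*Proof of Corollary 4.2.* Regular offsets form a compact set. Any sequence of regular grids with $h\to0$ therefore has a subsequence to which Theorem 3.1 applies. Along it $T_h$ converges, and so does the lattice value of $S(k/N)$. Hence $T_h\asymp T_*$ and (4.3) hold on all sufficiently fine regular grids.

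Under a uniform shift, each of the at most four offsets is uniform. They are all regular with probability at least $1-8/K\ge1/2$. Since $S$ is linear in $p$, (4.3) also holds for the averaged success probability. The comparison $1/T\asymp\sup S$ is valid for any $p$ with values in $[0,1]$. ∎

## 5 Case Study Comparison

### 5.1 The Quartic Double Well

For the potential of Table 1, measure length in units of $a$ and time in units of $\omega^{-2}$. The potential becomes
$$\tfrac18(x^2-1)^2+\frac{V_0}{8\beta}.$$
For small nonzero $|V_0|/\beta$, this satisfies (A1) and (A2) with $r=1/4$ and $K=100$. In the original units both well widths equal $\ell=\sqrt{|V_0|}/\omega$, and $N\asymp\log(\beta/|V_0|)$. Theorem 4.1 with $\varepsilon=\sigma$ gives the last column of Table 1.

**Corollary 5.1.** *Let $|V_0|/\beta>0$ be sufficiently small, let the offsets be regular, and take $\sigma=\varepsilon=\delta\ell$. For either sign of $V_0$, the qECD hitting time is*
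$$T\asymp\omega^{-2}\log^2(\beta/|V_0|).$$
*For $V_0<0$, the sECD hitting time is infinite.*

For a large under-guess $V_0\gtrsim\beta$, Theorem 4.3 gives $T\gtrsim a^2/V_0$ as $\sigma\to0$. Neither qECD entry of [1, Table 1] can therefore be improved beyond a constant.

### 5.2 Wells of Different Depth

Fix an objective with $F(-1)>F(1)$ for which (A1) holds uniformly as $F_0\to\min F$. Then $\ell_1\asymp1$. Take $\sigma=\delta\ell_1$, $\varepsilon=\delta\ell_0$ and regular offsets. Theorem 4.1 gives $T\asymp\log^2(1/|V_0|)$ whether the guess approaches from above or from below.

Every point of the window has $F-\min F\le K\delta^2|V_0|/2$. So an over-guessed qECD returns a value strictly better than its guess, whereas classical ECD stops at the guess.

## 6 Future Directions

**Landscape Generalizations.** Theorem 4.1 omits the exact guess, packets wider than the wells, and guesses much closer to the local minimum value than to the global one. In higher dimensions the zero set is a hypersurface along which the grid offset varies. We do not know the continuum limits in that case.

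**Algorithmic Considerations.** Theorem 3.1 gives no rate of convergence. Turning our hitting times into gate counts would require one, together with a cost analysis of the simulation.

## References

1. Y. Sun, H. Wang, P. Hayden, J. Blanchet. Classical and quantum speedups for non-convex optimization via Energy Conserving Descent. arXiv:2604.13022.
2. G. B. De Luca, E. Silverstein. Born-Infeld (BI) for AI: Energy-Conserving Descent (ECD) for optimization. ICML 2022.
3. G. B. De Luca, A. Gatti, E. Silverstein. Improving Energy Conserving Descent for machine learning: theory and practice. arXiv:2306.00352.
4. Y. Liu, W. J. Su, T. Li. On quantum speedups for nonconvex optimization via quantum tunneling walks. *Quantum* 7 (2023).
5. Y. Colin de Verdière, C. Le Bihan. On essential-selfadjointness of differential operators on closed manifolds. arXiv:2004.06937.
6. K. Taira. Equivalence of classical and quantum completeness for real principal type operators on the circle. arXiv:2004.07547.
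7. L. L. Littlejohn, A. Zettl. The Legendre equation and its self-adjoint operators. *Electron. J. Differential Equations* 2011, No. 69.
8. A. Nicolopoulos, M. Campos Pinto, B. Després, P. Ciarlet Jr. Degenerate elliptic equations for resonant wave problems. *IMA J. Appl. Math.* 85 (2020).
9. G. Kunstatter, J. Louko. Boundary conditions in quantum mechanics on the discretized half-line. arXiv:1201.2886.
10. J. Louko, S. P. Philpott, M. D. Waller. Singularity resolution by lattice shifts in discretised quantum mechanics. arXiv:1309.3183.
11. F. V. Atkinson, W. N. Everitt, A. Zettl. Regularization of a Sturm–Liouville problem with an interior singularity using quasi-derivatives. *Differential Integral Equations* 1 (1988).
12. T. Kato. Wave operators and similarity for some non-selfadjoint operators. *Math. Ann.* 162 (1966).
13. D. Damanik, S. Tcheremchantsev. Power-law bounds on transfer matrices and quantum dynamics in one dimension. *Comm. Math. Phys.* 236 (2003).
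14. G. Teschl. *Mathematical Methods in Quantum Mechanics*, Chapter 9. AMS.

## Appendix A. Proofs of Results in Sections 2 and 3

*Proof of Lemma 2.2.* The equation for a solution is
$$\phi'=zP(\phi+Pj),\qquad j'=-z(\phi+Pj).\tag{A.1}$$
Its coefficients are locally integrable, since $P$ has only logarithmic singularities. Initial value problems are therefore uniquely solvable across $Z$, with entire dependence on $z$.

Since $P$ is real,
$$\psi_1\bar j_2-j_1\bar\psi_2=\phi_1\bar j_2-j_1\bar\phi_2,$$
and the same holds without conjugates. These forms are thus continuous across $Z$. Differentiating them gives (2.3), the constancy of $D$, and the symmetry of $H$.

For $R=\infty$ we also use Weyl's limit-point theorem [14]. Suppose some solution, at some spectral parameter, is not square integrable at an endpoint. Then the boundary term in Green's formula vanishes there. Moreover, for nonreal $z$ the solutions square integrable there form a line depending analytically on $z$. The theorem applies because constants solve the equation at $z=0$.

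Symmetry excludes nonreal eigenvalues, so $D\ne0$. For $z$ in either half-plane, the kernel
$$\psi_-(\min(x,x'))\,\psi_+(\max(x,x'))/D$$
inverts $H-z$ on compactly supported functions. The operator $H$ is closed. Indeed, graph convergence gives uniform convergence of $(\phi,j)$ on an interval without zeros, and then on compact sets by integrating $j'$ and $\phi'=-Pj'$. Hence $H$ is self-adjoint and (2.4) holds. For $R<\infty$ the kernel is square integrable, so the resolvent is compact. ∎

*Proof of Theorem 3.1.* Constants in this proof may depend on the instance and on $\theta$. Normalize $P(-R)=0$. Let $P_h(x_n)$ be the sum of $h/V$ over the edge midpoints between the left boundary node and $x_n$.

The function $1/V$ is a continuous function plus $\sum_\zeta[V'(\zeta)(x-\zeta)]^{-1}$. The continuous part contributes a Riemann sum. A zero $\zeta$ contributes $1/V'(\zeta)$ times
$$\sum_{n=-A}^{B}\frac1{n+\theta_\zeta},\qquad A=\frac{\zeta+R}h+O(1),\quad B=\frac{x-\zeta}h+O(1).$$
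This sum is $\log((|B|+1)/A)+O(1)$. By the partial fraction expansion of the cotangent, as $A,|B|\to\infty$ it equals
$$\log(|B|/A)+\mathbf 1_{B>0}\,\pi\cot\pi\theta_\zeta+o(1).$$
Both estimates are uniform for offsets in compact subsets of $(0,1)$. So $P_h\to P$ uniformly away from $Z$, and in $L^2$ by dominated convergence.

Let $H\psi=\lambda\psi$, and extend $j=V\psi'$ by constants outside the box. Define $\psi_h$ to vanish at the left boundary node and to satisfy
$$V(x_n+\tfrac h2)\,\big(\psi_h(x_{n+1})-\psi_h(x_n)\big)=h\,j(x_n+\tfrac h2).$$
Summation by parts gives
$$\psi_h(x_n)=P_h(x_n)\,j(x_n-\tfrac h2)-\int_{-R}^{x_n-h/2}P_h\,j'.$$
This converges to $Pj-\int_{-R}^xPj'=\psi$, both in $L^2$ and uniformly near $R$. The stencil (3.1) maps $\psi_h$ to the cell averages of $-j'=\lambda\psi$.

Subtract $o(1)$ times a fixed smooth cutoff near $R$ to restore the right boundary condition. Then $\psi_h\to\psi$ and $\|(H_h-\lambda)\psi_h\|\to0$. By Duhamel's formula, $e^{-itH_h}\psi_h\to e^{-it\lambda}\psi$ locally uniformly in $t$. The eigenfunctions form a basis, so the first claim follows by unitarity.

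For small $h$ the initial vector vanishes on $W$, so $p_h(t)\le\min(1,t^2\|H_h\psi_{0,h}\|^2)$. These norms are bounded as $h\to0$. Thus $\tau^{-2}\int_0^\tau p_h$ is uniformly small for very small and very large $\tau$. It converges uniformly in between, so $1/T_h\to1/T$.

Finally, normalize $j_-(-R)=1$. Then $z\mapsto\int\psi_-\psi_0$ is entire. It is not identically zero, since otherwise $\psi_0$ would be orthogonal to every eigenfunction. By (2.4), $\Psi_z$ is nonzero on $W$ for some $z$. Hence $p\not\equiv0$ and $T<\infty$. ∎

## Appendix B. Local Coordinates

Fix a well $a_i$. Write $\ell=\ell_i$ and $E_*=V''(a_i)/8$, so that $E_*\in[1/(8K),K/8]$.

**The center.** Put
$$\xi=(x-a_i)/\ell,\qquad\tilde V=V/\ell^2,\qquad\tilde\psi=\ell^{1/2}\psi,\qquad\tilde j=\ell^{-1/2}j.$$
This change preserves the equation, the offsets, $L^2$ norms and $\psi\bar j$. On the *center* $|\xi|\le K^{-1/2}$ we have $\frac12\le|\tilde V|\le\frac32$. The packet and the window lie in the centers of their wells.

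On a subinterval $J$ of the center with length $L$, every $\psi$ with absolutely continuous $j$ satisfies
$$\sup_J\,(|\tilde\psi|+L|\tilde j|)\lesssim L^{-1/2}\|\tilde\psi\|_{L^2(J)}+L\|\tilde j'\|_{L^1(J)}.\tag{B.1}$$
To see this, let $c,c'$ be the values of $\tilde\psi,\tilde j$ at an endpoint of $J$. Then
$$\tilde\psi=c+c'\!\int\tilde V^{-1}+O(L\|\tilde j'\|_1).$$
The first two terms together have $L^2$ norm $\gtrsim L^{1/2}(|c|+L|c'|)$, which proves (B.1). For a solution and $L\asymp\langle z\rangle^{-1/2}$, it follows that
$$\sup_J\,\big(|\tilde\psi|^2+|\tilde j|^2/\langle z\rangle\big)\lesssim\langle z\rangle^{1/2}\|\tilde\psi\|^2_{L^2(J)}.\tag{B.2}$$

If $V_i<0$, we call $|\xi|\le2\sqrt K$ the *core*. There $1/K\le\tilde V''\le K$ and $\min\tilde V=-1$. So the core contains two zeros $\zeta_\pm$, with $\sqrt{2/K}\le|\zeta_\pm|\le\sqrt{2K}$ and $|\tilde V'(\zeta_\pm)|\asymp1$.

**The arms.** The two *arms* are the sets $x=a_i\pm s$ with $0\le s\le1$, omitting the interior of the core if $V_i<0$. On each arm put
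$$\rho=\ell+s,\quad y=\log(\rho/\ell),\quad b=V/\rho^2,\quad u=\rho^{1/2}\psi,\quad w=\pm\rho^{-1/2}j+2E_*u.$$
Then $|u|^2dy=|\psi|^2ds$. A dot denotes $d/dy$. By (A1) and Taylor's theorem,
$$b\asymp1,\qquad|b-4E_*|+|\dot b|\lesssim q(y):=e^{-y}+\ell e^y,\qquad\int q\,dy\lesssim1.$$
With $\gamma=\frac12-2E_*/b=O(q)$, a solution satisfies
$$\dot u=w/b+\gamma u,\qquad\dot w=-(z-E_*-2E_*\gamma)u-\gamma w.$$
For $k>0$ set $\mathcal E_k=|w|^2+k^2b|u|^2$. Differentiation gives
$$\tfrac{d}{dy}(u\bar w)=|w|^2/b-(\bar z-E_*-2E_*\gamma)|u|^2,\tag{B.3}$$
$$\dot{\mathcal E}_k=2(k^2-E+E_*)\operatorname{Re}u\bar w+2\eta\operatorname{Im}u\bar w+O\big((1+k^{-1})q\big)\mathcal E_k.\tag{B.4}$$
Let $m(y)=\int_{|x-a_i|\le s}|\psi|^2$. By (2.3), the sum over the two arms satisfies
$$\sum\nolimits_\pm\operatorname{Im}u\bar w=\eta\,m(y)\ge0.\tag{B.5}$$

## Appendix C. Proofs of Results in Section 4.2

*Proof of Lemma 4.4.* Let $A(\tau)=\int_0^\tau p$, so that $1/T=\sup_\tau A(\tau)/\tau^2$. Then
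$$S(\eta)=4\pi\eta^3\int_0^\infty e^{-2\eta t}A(t)\,dt\le\frac\pi T,\qquad S(1/\tau)\ge\frac{2\pi}{e^2}\,\frac{A(\tau)}{\tau^2}.$$
This proves the first claim.

We have $(H-z)^{-1}=i\int_0^\infty e^{izt}e^{-itH}dt$. Plancherel's theorem gives the energy formula for $S$, and also
$$\eta\int\|(H-z)^{-1}f\|^2\,dE=\pi\|f\|^2\qquad(f\in L^2).$$
Taking $f=\psi_0$ gives the first bound in (4.1). It also bounds the part of the second integral where $|z|\le\|H\psi_0\|$. For the remaining part, use that $\Psi_z=z^{-1}(H-z)^{-1}H\psi_0$ outside $\operatorname{supp}\psi_0$.

For (4.2), take $f=(H-i)^{-1}\psi_0$. Use $\Psi_z=f+(z-i)(H-z)^{-1}f$ and $\eta\int|z|^{-2}dE=\pi$. ∎

*Proof of Lemma 4.5.* On $\operatorname{supp}\psi_0$ we have $|V|\lesssim\ell_1^2$ and $|V'|\lesssim\sigma$. This gives the first bound.

For the second, let $f=(H-i)^{-1}\psi_0$ and $n=\|\tilde\psi_0\|_1\asymp(\sigma/\ell_1)^{1/2}$. By (B.1), $|\tilde f|\lesssim\|f\|+n$ on the center of the left well. Therefore
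$$\|f\|^2=|\operatorname{Im}\langle\psi_0,f\rangle|\lesssim n(\|f\|+n),$$
and so $\|f\|\lesssim n$. ∎

*Proof of Proposition 4.6.* Work at the well $a_0$, and sum all arm quantities over both arms. Put
$$M=\|\psi\|^2_{L^2[0,2]},\qquad k^2=\max(E-E_*,N^{-2}).$$

**Step 1: cutoff estimates.** Take intervals $J'\subset J\subset[N/8,7N/8]$, with $J'$ at distance $\gtrsim N$ from the ends of $J$. Let $\chi$ be supported in $J$, equal to $1$ on $J'$, with $|\dot\chi|\lesssim1/N$. On $J$ we have $|\gamma|\le N^{-2}$, because $N$ is large.

Multiply the real part of (B.3) by $\chi^2$, integrate by parts, and absorb the term $\chi|\dot\chi||u||w|$. This gives
$$\int_{J'}|w|^2\lesssim k^2\int_J|u|^2.\tag{C.1}$$
If $E\le\eta$, then $2\eta-E\ge|z|/2$. Using the real part plus twice the imaginary part of (B.3) then gives
$$\int_{J'}\big(|w|^2+|z||u|^2\big)\lesssim N^{-2}\int_J|u|^2.\tag{C.2}$$

**Step 2: the flux limits the inner mass.** Average (B.5) over $[N/2,3N/4]$, and apply Cauchy–Schwarz and (C.1):
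$$\eta\,m(N/2)\le\frac4N\int_{N/2}^{3N/4}|u||w|\lesssim\frac kN\,M.\tag{C.3}$$

**Step 3: an oscillating solution fills the arms.** Suppose $E-E_*\ge N^{-2}$. Fix an arm coordinate $y_*=O(1)$, and let $\mathcal A$ be the value of $|u|^2+|w|^2/(1+k^2)$ there. We claim that
$$\mathcal A\lesssim\frac{\max(1,k)}{\eta N^2}\,M.\tag{C.4}$$

For $y\le N/2$ we have $q\le2e^{-y}$. By (B.5), the term of (B.4) containing $\eta$ is nonnegative. Choose a constant $\kappa\in(0,1]$ with $\kappa^2\le b$.

If $k\ge\kappa$, then (B.4) gives $\dot{\mathcal E}_k\ge-O(q)\mathcal E_k$. Hence $\mathcal E_k\gtrsim k^2\mathcal A$ on $[y_*,N/2]$.

If $k<\kappa$, then (B.4) gives $\dot{\mathcal E}_\kappa\ge-(1+O(q))\mathcal E_\kappa$, because $2\kappa^2|u||w|\le\mathcal E_\kappa$. At $y_1=y_*+\log(1/k)\le N/4$ we therefore have
$$\mathcal E_k\ge k^2\mathcal E_\kappa\gtrsim k^3\mathcal A.$$
From there on, use $\dot{\mathcal E}_k\ge-O(q/k)\mathcal E_k$ and $\int_{y_1}^{N/2}q/k\le2$.

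In both cases $\mathcal E_k\gtrsim k^2\min(1,k)\mathcal A$ on $[N/4,3N/8]$. Integrate over this interval and use (C.1) with $J=[N/8,N/2]$. The result is
$$N\min(1,k)\,\mathcal A\lesssim m(N/2).$$
With (C.3), this proves (C.4).

**Step 4: the case $V_0>0$.** If $E-E_*\ge N^{-2}$, apply (C.4) with $y_*$ at each point of the window. Otherwise $k=1/N$, and the claim follows from (C.3) and (B.2).

**Step 5: the case $V_0<0$.** We distinguish three ranges of $z$.

*(a) $E\le\eta$ and $|z|\ge1$.* Apply (C.2) three times on nested intervals. The integral in (C.3) is then $O(N^{-2}|z|^{-5/2}M)$, and (B.2) gives the claim.

*(b) Case (a) fails and $E-E_*<N^{-2}$.* Then $|z|\lesssim1$ and $k=1/N$. The claim follows from (C.3) and (B.2).

*(c) Case (a) fails and $E-E_*\ge N^{-2}$.* Then $\langle z\rangle\asymp|z|\asymp E$. Take $y_*$ at the ends of the core. Between a zero and the adjacent end of the core, consider
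$$\mathcal G=|\tilde j|^2+E\tilde V|\tilde\psi|^2.$$
Its outward derivative is $E|\tilde V'||\tilde\psi|^2$ plus $2\eta$ times the outward flux $\pm\operatorname{Im}\psi\bar j$.

The two intervals in question have lengths $L_\pm\asymp1$. Parametrize both affinely by $[0,1]$, moving outward. By (2.3) the two outward fluxes have nonnegative sum, so $\mathcal G_+/L_++\mathcal G_-/L_-$ is nondecreasing. Consequently
$$|\tilde j(\zeta_\pm)|^2\lesssim E\mathcal A.$$

Between the zeros we have $-1\le\tilde V<0$ and $\tilde j''=z\tilde j/|\tilde V|$. Hence $(|\tilde j|^2)''\ge2E|\tilde j|^2$. The center lies at distance $\gtrsim1$ from both zeros. By the maximum principle, on the center
$$|\tilde j|^2\lesssim e^{-c\sqrt E}E\mathcal A$$
for a constant $c>0$. Taking suprema over the center, we also have
$$\sup|\tilde\psi|=|z|^{-1}\sup|\tilde j'|\lesssim|z|^{-1}\big(\sup|\tilde j|+\sup|\tilde j''|\big)\lesssim\sup|\tilde j|.$$
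Together with (C.4), this proves the claim.

At the zeros we used only the continuity of $j$ and of the flux. The constants are therefore independent of the offsets. ∎

*Proof of Proposition 4.7.* Steps 1 and 2 hold for $k=\sqrt K$ when $V_0<0$, and uniformly for all $k\ge\sqrt K$ when $V_0>0$. Their constants do not depend on $c_1$ or $\delta$.

**Step 1: solutions keep their size.** For a solution put
$$\mathcal N(x)=\rho|\psi|^2+\frac{|j|^2}{k^2\rho},$$
where $\rho=\ell_i+|x-a_i|$ for the nearer well. We claim that its values on the four arms and the two centers are all comparable.

On an arm, let $k'^2=E-E_*\asymp k^2$. Then $\mathcal E_{k'}\asymp k^2\mathcal N$, and (B.4) gives
$$|\dot{\mathcal E}_{k'}|\lesssim(N^{-1}+q)\,\mathcal E_{k'}.$$
By (A2), every arm has $y$-length $O(N)$. So $\mathcal N$ changes by a bounded factor along it. The two values of $\rho$ at $x=0$ are also comparable.

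Cores occur only when $V_0<0$, and then $|z|\lesssim1$. Use the variable $\xi$ there. For regular offsets, (2.2) allows us to choose the additive constant in $P$ so that
$$|P|\lesssim1+\sum\nolimits_\pm\big|\log|\xi-\zeta_\pm|\big|.$$
The coefficients of (A.1) then have bounded $L^1$ norm on the core. Moreover, $P$ is bounded on the center and at the ends of the core. Grönwall's inequality in both directions proves the claim.

Normalize $\psi_\pm$ so that $\mathcal N\asymp1$ for each. Then $|D|\lesssim k$.

**Step 2: the minima are usually not nodes.** Define
$$\mu_+(z)=\frac{j_+(1)}{\ell_0\psi_+(1)},\qquad\mu_-(z)=-\frac{j_-(-1)}{\ell_1\psi_-(-1)}.$$
By (2.3), these functions are analytic with positive imaginary part in the upper half-plane.

Take $z_0=k^2+i(k^2+\eta)$, and let $J$ be an interval of $\xi$-length $\asymp1/k$ adjoining the minimum on its outer side. For the solutions at $z_0$, (2.3) and (B.2) give
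$$|\tilde\psi_\pm(0)||\tilde j_\pm(0)|\ge k^2\|\tilde\psi_\pm\|_{L^2(J)}^2\gtrsim|\tilde j_\pm(0)|^2/k.$$
Thus $|\mu_\pm(z_0)|\lesssim k$.

We now use the standard argument for Kolmogorov's inequality. The function $\operatorname{Re}\sqrt{-i\mu_\pm}$ is positive, harmonic, and comparable to $|\mu_\pm|^{1/2}$. Its value at $z_0$ dominates its Poisson integral over the line $\operatorname{Im}z=\eta$. The Poisson kernel is at least $1/(2\pi k^2)$ on $[k^2,2k^2]$, so
$$\frac1{k^2}\int_{k^2}^{2k^2}|\mu_\pm(E+i\eta)|^{1/2}\,dE\lesssim k^{1/2}.$$
By Markov's inequality, both $|\mu_+|$ and $|\mu_-|$ are $O(k)$ for at least half of these energies. For such $E$, the normalization gives $|\tilde\psi_\pm(0)|\asymp1$ at the respective wells.

**Step 3: source and window.** Step 1 gives $|\tilde\psi_\pm'|\lesssim k$ on the centers. Choose $c_1$ so small that
$$|\tilde\psi_\pm(\xi)-\tilde\psi_\pm(0)|\le\tfrac12|\tilde\psi_\pm(0)|\qquad\text{for }|\xi|\le c_1/k.$$
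For $\delta\le c_1/\sqrt K$, the stated choices of $k$ satisfy $\sqrt K\le k\le c_1\ell_1/\sigma$. Since $g\ge0$, it follows that
$$\Big|\int\psi_-\psi_0\Big|^2\gtrsim\sigma/\ell_1.$$

We also have $\|\psi_+\|^2_{L^2(W)}\gtrsim\varepsilon/\ell_0$. This is immediate if $\varepsilon/\ell_0\le c_1/k$. Otherwise the window contains $\gtrsim k\varepsilon/\ell_0$ disjoint intervals of $\xi$-length $c_1/k$. Each has mass $\gtrsim1/k$, by (B.2) and Step 1.

Substituting these two bounds and $|D|\lesssim k$ into (2.4) finishes the proof. ∎

## Appendix D. Proof of Theorem 4.3

Here $c,C$ denote absolute constants, while $C_V$ may depend on $V$ and $a$. For $\psi=\Psi_z$, use the Liouville variables
$$y=\int_x^aV^{-1/2},\qquad u=V^{1/4}\psi,\qquad w=-V^{-1/4}j.$$
For small $\sigma$, the window lies in $|y|\le I/8$ and the packet lies in $y>7I/8$. For $y\le7I/8$,
$$\dot u=w+\gamma u,\qquad\dot w=-zu-\gamma w,\qquad\operatorname{Im}u\bar w=\eta\,m(y),$$
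where $\gamma=\dot V/4V$ is continuous and $m(y)=\int_x^\infty|\psi|^2$.

We have $\frac d{dy}(u\bar w)=|w|^2-\bar z|u|^2$. The proofs of (C.1)–(C.3) therefore apply with absolute constants, with $N$ replaced by $I$, with $M=M_z$, and with $k^2=\max(E,I^{-2})$.

Choose a $C^1$ function $\gamma_1$ with $\int|\gamma-\gamma_1|\,dy\le1$ over the range $-a\le x\le a+1$. Put
$$\mathcal E=|w|^2+E|u|^2+2\gamma_1\operatorname{Re}u\bar w.$$
Then
$$\dot{\mathcal E}=2\eta\operatorname{Im}u\bar w+2(\gamma-\gamma_1)(E|u|^2-|w|^2)+2\dot\gamma_1\operatorname{Re}u\bar w.$$
There is $E_0\ge I^{-2}$, independent of $\sigma$ and $\eta$, with the following property. For $E\ge E_0$, the quantity $\mathcal E$ is within a factor of two of $|w|^2+E|u|^2$, and
$$\dot{\mathcal E}\ge-\big(4|\gamma-\gamma_1|+1/I\big)\,\mathcal E.$$
Hence $\mathcal E\ge cE\sup_W|u|^2$ on $[I/4,3I/8]$. By (C.1), $m(I/2)\ge cI\sup_W|u|^2$. For small $\sigma$, (C.3) then gives
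$$\sup_W|\Psi_z|^2\le\frac{C|z|^{1/2}}{\eta I^2\sqrt{V(a)}}\,M_z\qquad(E\ge E_0).$$

Now let $E<E_0$. The proof of (B.2) gives $\sup_W|\Psi_z|^2\le C_V\langle z\rangle^{1/2}m(I/2)$. If $E\le\eta$ and $|z|\ge1$, then (C.2) and the first inequality in (C.3) give $\eta\,m(I/2)\le C_V|z|^{-1/2}M_z$. Otherwise $|z|\le C_V$, and (C.3) applies directly. In both cases
$$\sup_W|\Psi_z|^2\le C_VM_z/\eta\qquad(E<E_0).$$

Lemma 4.4 and (4.1) now yield
$$\frac1T\le\frac{C\sigma\|H\psi_0\|^{1/2}}{I^2\sqrt{V(a)}}+C_V\sigma.$$
For the truncated Gaussian, $\sigma^2\|H\psi_0\|\to\frac{\sqrt3}{4}V(-a)$. Letting $\sigma\to0$ proves the theorem. ∎
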